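\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Sharp Bound on Fund Decay under Ratio Type Periodic Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a fund can shrink when its manager is evaluated every $\tau$ units of time on the ratio $X_{T_i}/X_{T_{i-1}}^{\gamma}$, with $0<\gamma<1$, and discounts at rate $\delta$. The utility need not be concave, but its slope must be bounded away from zero on bounded sets. The market must allow cash and the mixing of strategies, have bounded conditional median returns, and contain a portfolio with growth rate $g\geq0$. If the value is finite then, for almost every initial wealth, every optimal fund tends to infinity along the evaluation dates when $e^{\delta\tau}<\gamma+(1-\gamma)e^{g\tau}$. Otherwise its long-run growth factor per period is at least the root $z\in(0,1]$ of $e^{\delta\tau}z^{\gamma}=\gamma z+(1-\gamma)e^{g\tau}$. For $g>0$, neither the threshold nor the root can be improved, even for power utility in the class of Black--Scholes markets with no short-selling and optimal growth rate $g$. In particular, if $\delta>(1-\gamma)g$, the worst decay rate is of order $\tau^{-1/2}$ as $\tau\downarrow0$. In a fixed Black--Scholes market with a risk premium, we also find the exact extinction rate for strictly increasing utilities with finite slope at zero and sublinear power growth, except at one critical discount rate. This rate does not depend on the utility.
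\end{abstract}

\section{Introduction}

A fund manager who is rewarded period by period need not care about the long-run survival of the fund. \cite{TZ23} made this precise for an agent with an S-shaped utility of the difference between current wealth and a multiple of the wealth at the last evaluation date. For some parameters, the optimal fund is eventually ruined. Their model has since been developed to include present bias (\cite{HT24}) and rebalancing costs and liquidation (\cite{BSY26}).

\cite{WYY23} replaced the difference by the ratio $X_{T_i}/X_{T_{i-1}}^{\gamma}$. They solved the resulting problem for power and logarithmic utilities in a Black--Scholes market with no short-selling, and \cite{WYY24a,WYY24b} treated stochastic factors and convex constraints. A main argument for the ratio in these papers is that it excludes bankruptcy. However, wealth is positive there by the definition of admissibility, and a positive wealth process can still tend to zero at any speed. It is therefore natural to ask how far the no-bankruptcy property can be strengthened. Does the ratio guarantee survival, or at least limit the speed of decay, whatever the preferences of the manager?

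The present paper gives a sharp answer in terms of the growth rate $g$ that the market offers. Let $0<\gamma<1$. Under Assumptions \ref{A1} and \ref{A2} below, which allow non-concave and discontinuous utilities and incomplete markets, Theorem \ref{thm:lower} shows the following for almost every initial wealth. An optimal fund tends to infinity if
\begin{equation}\label{safe}
e^{\delta\tau}<\gamma+(1-\gamma)e^{g\tau},
\end{equation}
and in every case its growth rate is at least an explicit number $\rho_*>-\infty$ that does not involve the utility. No such bound exists for $\gamma=1$, where a nearly risk-neutral agent holds the Merton portfolio and loses money at an arbitrarily high exponential rate.

We then show that the bound is exhausted by the portfolios of \cite{WYY23} themselves. If the agent is sufficiently impatient and her risk aversion tends to zero, she spends a fixed fraction of the fund in each period on a claim that almost never pays (Theorem \ref{thm:power}). This is the main step in proving that $\rho_*$ is exactly the infimum of the growth rates in their model, for given $\gamma,\tau,\delta$ and $g>0$ (Theorem \ref{thm:sharp}). Thus no-bankruptcy can be improved to an exponential lower bound with rate $\rho_*$, and to no better rate. For $\delta>(1-\gamma)g$, frequent evaluation makes this worst case arbitrarily bad.

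The same behavior occurs for fixed risk-averse agents. For utilities with a finite slope at zero, such as exponential and S-shaped utilities, Theorem \ref{thm:finite} identifies the exact rate of extinction in a Black--Scholes market with a risk premium. It requires a growth condition and excludes one value of $\delta$.

Several ideas have precedents. \cite{PW09} and \cite{GO16} showed that future high-water-mark fees make even a risk-neutral manager behave as if risk averse. Survival criteria that do not depend on the utility appear for consumers in equilibrium in \cite{S00} and \cite{BE06}. Our maximal inequality is an analogue of the one for log-optimal portfolios in \cite{AC88}. We use the treatment of short-selling in \cite{XS92}, and pointwise maximization of non-concave utilities as in \cite{C00} and \cite{R13}. The splitting of a budget into a convergent part and an escaping part follows the concentration-compactness idea of \cite{L84}. To our knowledge, the threshold \eqref{safe} and the rates obtained here are new.

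Section \ref{sec:model} sets up the model. Section \ref{sec:general} states the lower bound, and Section \ref{sec:power} shows that it is sharp and discusses the period length. Section \ref{sec:finite} treats utilities with a finite slope at zero. All proofs are in Section \ref{sec:proofs}.

\section{Market Model and Problem Formulation}\label{sec:model}

Fix $\tau,\delta>0$ and $\gamma\in(0,1)$, and put
$$T_i:=i\tau,\qquad \theta:=1-\gamma,\qquad \beta:=e^{-\delta\tau}.$$
Let $\G_i$ be the information available at $T_i$, and write $X_i$ for the wealth at that date. A market is a set $\cR$ of sequences $R=(R_i)_{i\geq1}$ of strictly positive gross returns, with $R_i$ measurable for $\G_i$. Given the initial wealth $x>0$, the wealth and the performance are
$$X_i=xR_1\cdots R_i,\qquad Y_i:=\frac{X_i}{X_{i-1}^{\gamma}}=X_{i-1}^{\theta}R_i .$$

\begin{Assumption}\label{A1}
(i) If $R,R'\in\cR$ and each $w_i\in[0,1]$ is $\G_{i-1}$-measurable, then $((1-w_i)R_i+w_iR_i')_{i\geq1}\in\cR$. (ii) Some $R^0\in\cR$ has $R^0_i\geq1$ for all $i$. (iii) There is a constant $M$ such that $\Pb(R_i\leq M\,|\,\G_{i-1})\geq1/2$ for all $R\in\cR$ and $i\geq1$.
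\end{Assumption}

Condition (i) says that the fund may be divided between two strategies at an evaluation date, and (ii) provides a bank account. The value function is
\begin{equation}\label{problem}
V(x):=\sup_{R}\ \E\Big[\sum_{i=1}^{\infty}\beta^{i}U(Y_i)\Big],
\end{equation}
where $R$ ranges over the elements of $\cR$ with $\sum_i\beta^i\E[U(Y_i)^-]<\infty$.

\begin{Assumption}\label{A2}
For each $K>0$ there is $c_K>0$ such that $U(y')-U(y)\geq c_K(y'-y)$ for $0<y<y'\leq K$. Moreover, $V(x)<\infty$ for all $x>0$.
\end{Assumption}

The slope condition holds for every strictly increasing concave function, and it is preserved when any nondecreasing bonus is added. We call $x$ \emph{regular} if
$$D(x):=\liminf_{\varepsilon\downarrow0}\frac{V((1+\varepsilon)x)-V(x)}{\varepsilon}<\infty .$$
Since $V$ is finite and nondecreasing, Lebesgue-almost every $x$ is regular. Every $x$ is regular for power and logarithmic utilities, by scaling. The same is true for nonnegative concave $U$, since then $V(tx)\leq t^{\theta}V(x)$ for $t\geq1$.

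Our examples lie in the market of \cite{WYY23}, which we call the \emph{long-only Black--Scholes market}. The interest rate is $r\geq0$. The stocks are driven by a Brownian motion $W$ and have a constant drift $\mu$ and an invertible volatility matrix $\sigma$. The amounts $\pi_t$ held in the stocks are nonnegative, borrowing is allowed, and wealth must stay positive. Let $\xi:=\sigma^{-1}(\mu-r\ind)$, let $\tilde\pi^*$ minimize $\|\xi+\sigma^{-1}\tilde\pi\|$ over $\tilde\pi\geq0$, and set
$$\tilde\xi:=\xi+\sigma^{-1}\tilde\pi^*,\qquad s:=\|\tilde\xi\|^2,\qquad g:=r+\frac s2,\qquad \zeta(\kappa):=r\kappa+\frac{\kappa s}{2(1-\kappa)}\quad(\kappa<1).$$
The one-period deflators $Q_i:=\exp(-g\tau-\tilde\xi^{\mathsf T}(W_{T_i}-W_{T_{i-1}}))$ are independent copies of $Q:=Q_1$. The Merton return with exponent $\kappa$ is
\begin{equation}\label{merton}
\hat R_\kappa:=\big(e^{\zeta(\kappa)\tau}Q\big)^{-1/(1-\kappa)},\qquad\text{with}\qquad \E[\log\hat R_\kappa]=\frac{g-\zeta(\kappa)}{1-\kappa}\,\tau .
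\end{equation}
The next facts are standard; see \cite{XS92}.

\begin{lem}\label{lem:BS}
In the long-only Black--Scholes market the following hold.
\begin{itemize}
\item[(a)] $\E[Q_iR_i\,|\,\G_{i-1}]\leq1$ for every $R\in\cR$.
\item[(b)] Let $f:(0,\infty)^2\to(0,\infty)$ be Borel and nonincreasing in its second variable, with $\E[Qf(x,Q)]=1$ for all $x$. Then $R_i=f(X_{i-1},Q_i)$ defines an element of $\cR$.
\item[(c)] Let $\kappa\in(0,1)$. If $R\geq0$ and $\E[QR]=p<\infty$, then $\E[R^\kappa]\leq p^{\kappa}e^{\zeta(\kappa)\tau}$, with equality if and only if $R=p\hat R_\kappa$. For $R\in\cR$, we have $\E[R_i^\kappa\,|\,\G_{i-1}]\leq e^{\zeta(\kappa)\tau}$.
\end{itemize}
\end{lem}

By (c) and Markov's inequality, this market satisfies Assumption \ref{A1}. By (b), it contains the returns $1/Q_i$, whose growth rate is $g$.

\section{Periodic Evaluation under General Utility}\label{sec:general}

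The idea of the lower bound is as follows. Give the agent a small amount of extra capital. A relative increase $\varepsilon$ of wealth raises the next benchmark by only about $\gamma\varepsilon$. She can therefore match her old performance by investing a share $\gamma$ of the extra capital in her old strategy, and put the remaining share $\theta$ in any other strategy $R'$. Relative to the fund, this reserve is multiplied over $n$ periods by
$$\Pi_n:=\prod_{i=1}^{n}\Big(\gamma+\theta\frac{R_i'}{R_i}\Big).$$
If the fund decayed too quickly, a tiny reserve would be worth too much.

\begin{prop}\label{prop:max}
Let Assumptions \ref{A1} and \ref{A2} hold, let $x$ be regular, and let $R$ be optimal for $V(x)$. For all $R'\in\cR$ and $K,N>0$, with $c:=c_{K^\theta M+1}$,
$$\Pb\Big(\sup_{n\geq0}\ \beta^n\,\Pi_n\,X_n^{\theta}\,\ind_{\{X_n\leq K\}}>N\Big)\leq\frac{2D(x)}{\beta\theta cN}.$$
\end{prop}

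To state the resulting rate, define
$$\Lambda(\ell):=\log\big(\theta e^{\gamma\ell}+\gamma e^{-\theta\ell}\big),\qquad \ell\geq0 .$$
This is the cumulant generating function of a centered Bernoulli variable, and it is an increasing bijection of $[0,\infty)$. For $g\geq0$, put
\begin{equation}\label{rhostar}
\rho_*:=\begin{cases}0,& e^{\delta\tau}\leq\gamma+\theta e^{g\tau},\\[1mm]
g-\dfrac1\tau\Lambda^{-1}\big((\delta-\theta g)\tau\big),& e^{\delta\tau}>\gamma+\theta e^{g\tau}.\end{cases}
\end{equation}
In the second case $\rho_*<0$, and $z=e^{\rho_*\tau}$ is the unique root in $(0,1)$ of $e^{\delta\tau}z^\gamma=\gamma z+\theta e^{g\tau}$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $g\geq0$ and that some $R'\in\cR$ satisfies $\liminf_n T_n^{-1}\sum_{i\leq n}\log R_i'\geq g$ a.s. Let $x$ be regular, and let $X$ be the wealth under any optimal strategy. Then
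$$\liminf_{n\to\infty}\frac{\log X_n}{T_n}\geq\rho_*\quad\text{a.s.}$$
If \eqref{safe} holds, then in addition $X_n\to\infty$ a.s.
\end{thm}

\section{Periodic Evaluation under Power Utility}\label{sec:power}

Consider the long-only Black--Scholes market and $U(y)=y^\alpha/\alpha$, where $\alpha<1$, $\alpha\neq0$ and $\delta>\zeta(\alpha\theta)$. We recall Propositions 3.3 and 3.4 and Theorem 3.1 of \cite{WYY23}. There are constants $A,y^*>0$ such that $V(x)=Ax^{\alpha\theta}/\alpha$, and the optimal returns are independent copies of the function $R=R^{[\alpha]}$ of $Q$ that satisfies
\begin{equation}\label{WYY}
R^{\alpha-1}+\theta AR^{\alpha\theta-1}=y^*Q,\qquad \E[QR]=1,\qquad A=\beta\,\E[R^\alpha+AR^{\alpha\theta}].
\end{equation}
This return maximizes $\E[R^\alpha+AR^{\alpha\theta}]/\alpha$ subject to $\E[QR]\leq1$. By the first equation, $\log R^{[\alpha]}$ is a Lipschitz function of $\log Q$, and so it is integrable. Hence the optimal wealth has the almost sure growth rate
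$$\rho(\alpha):=\frac1\tau\,\E[\log R^{[\alpha]}].$$

\subsection{The Risk-Neutral Limit and Main Results}

Suppose that $q:=e^{(\zeta(\theta)-\delta)\tau}<1$. Heuristically, when $\alpha$ is close to one, the current reward is best served by a huge payoff on a rare and cheap event. Later rewards scale like $X^{\theta}$ and gain almost nothing from such a payoff. If the agent spends a fraction $1-p$ on it in every period, her value is proportional to $(1-p)/(1-qp^\theta)$. The best choice of $p$ and the corresponding growth rate are
\begin{equation}\label{rhobar}
p_*:=\exp\big(-\Lambda^{-1}((\delta-\zeta(\theta))\tau)\big),\qquad
\bar\rho:=\frac{g-\zeta(\theta)}{\gamma}+\frac{\log p_*}{\tau}.
\end{equation}

\begin{thm}\label{thm:power}
Let $s>0$ and $\delta>\zeta(\theta)$. As $\alpha\uparrow1$, we have $R^{[\alpha]}\to p_*\hat R_\theta$ in probability and $\rho(\alpha)\to\bar\rho$.
\end{thm}

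Each $R^{[\alpha]}$ costs one, whereas the limit costs only $p_*$. The lost fraction $1-p_*$ does not vanish as $s\downarrow0$. This leads to the sharpness of Theorem \ref{thm:lower}.

\begin{thm}[Sharpness]\label{thm:sharp}
Fix $\gamma\in(0,1)$ and $\tau,\delta,g>0$. Consider all long-only Black--Scholes markets with $r+s/2=g$, and all exponents $\alpha<1$, $\alpha\neq0$, with $\delta>\zeta(\alpha\theta)$. The infimum of $\rho(\alpha)$ over these models equals $\rho_*$. In particular, if $e^{\delta\tau}>\gamma+\theta e^{g\tau}$, then in some of them the optimal wealth tends to zero exponentially fast, almost surely.
\end{thm}

\subsection{Quantitative Properties and Numerical Illustrations}

\cite{WYY23} discuss the choice of $\tau$ from the point of view of the agent. The next result concerns its effect on the fund.

\begin{corollary}\label{cor}
Let $g>0$.
\begin{itemize}
\item[(1)] If $\delta\leq\theta g$, then \eqref{safe} holds for all $\tau$. If $\delta\geq g$, then $\rho_*<0$ for all $\tau$. If $\theta g<\delta<g$, there is $\tau_c>0$ such that \eqref{safe} holds for $\tau>\tau_c$ and $\rho_*<0$ for $\tau<\tau_c$.
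\item[(2)] If $\delta>\theta g$ and if $\delta>\zeta(\theta)$, respectively, then as $\tau\downarrow0$,
$$\rho_*\sim-\sqrt{\frac{2(\delta-\theta g)}{\gamma\theta\tau}},\qquad \bar\rho\sim-\sqrt{\frac{2(\delta-\zeta(\theta))}{\gamma\theta\tau}}.$$
\item[(3)] If $\delta\geq g$, then $\rho_*\leq g-\sqrt{8(\delta-g)/\tau}$ for every $\gamma\in(0,1)$.
\end{itemize}
\end{corollary}

Theorem \ref{thm:sharp} lets the market vary with $g$ fixed. In one given market with $s>0$ and $\delta>\zeta(\theta)$, our results place the worst growth rate between $\rho_*$ and $\bar\rho$, but do not determine it exactly. The interval can be very short. The numerical example of \cite{WYY23} has $r=0.12$, $s=0.0144$, $\gamma=0.8$ and $\delta=0.3$. Formulas \eqref{rhostar} and \eqref{rhobar} then give the following values.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
Period length $\tau$ & $1$ & $1/4$ & $1/12$\\ \hline
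Lower bound $\rho_*$ & $-1.506$ & $-3.302$ & $-5.988$\\
Limiting rate $\bar\rho$ & $-1.506$ & $-3.301$ & $-5.984$\\
Fraction $1-p_*$ lost per period & $0.80$ & $0.58$ & $0.40$\\ \hline
\end{tabular}
\end{center}
The last two rows are limits as $\alpha\uparrow1$, and they rely on the unlimited leverage that the model permits.

\section{Periodic Evaluation under Utility with Finite Slope at Zero}\label{sec:finite}

We now keep both the long-only Black--Scholes market and the utility fixed. When the fund is small, a utility with a finite slope at zero creates the same demand for rare payoffs as in Section \ref{sec:power}.

\begin{Assumption}\label{A3}
We have $s>0$. The function $U:[0,\infty)\to[0,\infty)$ is strictly increasing and right-continuous. For some $C_0>0$ and $\alpha\in(0,1)$, it satisfies $U(y)\leq C_0\min\{y,y^\alpha\}$, and $\delta>\zeta(\alpha\theta)$.
\end{Assumption}

The conditions on $U$ hold for $1-e^{-y}$, for $\log(1+y)$, and for the S-shaped power utility of $y-1$ shifted to vanish at $y=0$. A fixed bonus for reaching a positive target may be added to each.

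\begin{prop}\label{prop:exist}
Under Assumption \ref{A3}, $V$ is finite and every $x$ is regular. An optimal strategy exists. Its returns are a.s.\ unique and have the form $R_i=f(X_{i-1},Q_i)$, with $f$ as in Lemma \ref{lem:BS}(b).
\end{prop}

For $\delta>\zeta(\theta)$, keep the definition \eqref{rhobar} of $\bar\rho$. For $\delta<\zeta(\theta)$, let $\kappa_0\in(0,\theta)$ solve $\zeta(\kappa_0)=\delta$, and put $\bar\rho:=(g-\delta)/(1-\kappa_0)$.

\begin{thm}[Exact Extinction Rate]\label{thm:finite}
Let Assumption \ref{A3} hold and let $\delta\neq\zeta(\theta)$. For every $x>0$, the optimal wealth satisfies
$$\lim_{n\to\infty}\frac{\log X_n}{T_n}=\bar\rho\qquad\text{a.s.\ on the event }\{X_n\to0\}.$$
If $\bar\rho>0$, this event is null. If $\bar\rho<0$, its probability is positive for every $x$ and tends to one as $x\downarrow0$.
\end{thm}

Thus $\delta=\zeta(\theta)$ separates two regimes. Below it, the extinction rate does not depend on $\tau$. Above it, the rate is of order $\tau^{-1/2}$ as $\tau\downarrow0$. For instance, in the numerical example above, an exponential-utility manager with any risk aversion drives the fund to zero with positive probability, at the rate $\bar\rho$ in the table.

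\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Sections \ref{sec:model} and \ref{sec:general}}

\begin{proof}[Proof of Lemma \ref{lem:BS}]
The optimality conditions for $\tilde\pi^*$ say that $\varpi:=(\sigma^{\mathsf T})^{-1}\tilde\xi\geq0$ and $\varpi^{\mathsf T}\tilde\pi^*=0$. Put $H_t:=\exp(-gt-\tilde\xi^{\mathsf T}W_t)$, and let $X(t)$ be the wealth in continuous time. By It\^o's formula, the positive process $H_tX(t)$ has drift $-H_t\pi_t^{\mathsf T}\tilde\pi^*\leq0$. This gives (a).

For (b), consider the first period. For $t<\tau$, we can write $H_t^{-1}\E[H_\tau\, xf(x,H_\tau)\,|\,\mathcal F_t]=w(t,H_t)$. The function $w(t,h)$ is smooth, positive and nonincreasing in $h$. The strategy $\pi_t=-H_tw_h(t,H_t)\varpi$ is nonnegative, has the same diffusion term as $w(t,H_t)$, and satisfies $\pi_t^{\mathsf T}\tilde\pi^*=0$. It therefore replicates $w(t,H_t)$. Repeat this in each period.

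Part (c) is H\"older's inequality for $(QR)^\kappa Q^{-\kappa}$, since $\E[Q^{-\kappa/(1-\kappa)}]^{1-\kappa}=e^{\zeta(\kappa)\tau}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Let $\nu$ be a bounded stopping time for $(\G_i)$. Put $R_i'':=R_i'$ for $i\leq\nu$ and $R_i'':=R_i^0$ for $i>\nu$, so that $R''\in\cR$. For $\varepsilon>0$, define
$$L_0:=1+\varepsilon,\qquad L_i:=L_{i-1}^{\gamma}+\big(L_{i-1}-L_{i-1}^{\gamma}\big)\frac{R_i''}{R_i}.$$
By induction, $L_i>1$. The process $\tilde X_i:=L_iX_i$ starts at $(1+\varepsilon)x$ and has the returns $L_{i-1}^{-\theta}R_i+(1-L_{i-1}^{-\theta})R_i''$, which form an element of $\cR$. Its performance is
\begin{equation}\label{dominate}
\tilde Y_i=Y_i+\big(L_{i-1}^{\theta}-1\big)X_{i-1}^{\theta}R_i''\geq Y_i,\qquad i\geq1.
\end{equation}
In particular, it is admissible.

On the event $B:=\{X_\nu\leq K,\ R_{\nu+1}\leq M\}$ we have $Y_{\nu+1}\leq K^\theta M$. We use the optimality of $R$, discard the nonnegative gains at all dates other than $\nu+1$, and recall that $R''_{\nu+1}\geq1$. This gives
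$$V((1+\varepsilon)x)-V(x)\geq c\,\E\Big[\beta^{\nu+1}\min\big\{1,(L_\nu^{\theta}-1)X_\nu^{\theta}\big\}\ind_B\Big].$$
On each path, $L_\nu$ is a smooth function of $\varepsilon$. At $\varepsilon=0$ it equals one and, by the recursion, has derivative $\Pi_\nu$. Divide by $\varepsilon$, and apply Fatou's lemma and Assumption \ref{A1}(iii), to get
$$D(x)\geq\beta\theta c\,\E\big[\beta^\nu\Pi_\nu X_\nu^\theta\ind_B\big]\geq\frac{\beta\theta c}{2}\,\E\big[\beta^\nu\Pi_\nu X_\nu^\theta\ind_{\{X_\nu\leq K\}}\big].$$
Take $\nu$ to be the minimum of $m$ and the first $n$ with $\beta^n\Pi_nX_n^\theta\ind_{\{X_n\leq K\}}>N$, and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $z_n$ and $z_n'$ be the geometric means of $R_1,\dots,R_n$ and of $R_1',\dots,R_n'$. Put $\Phi(z,z'):=\gamma z^\theta+\theta z'z^{-\gamma}$. The geometric mean is superadditive, so
$$\big(\Pi_n(X_n/x)^\theta\big)^{1/n}=\prod_{i=1}^n\big(\gamma R_i^\theta+\theta R_i'R_i^{-\gamma}\big)^{1/n}\geq\Phi(z_n,z_n').$$
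By Proposition \ref{prop:max}, almost surely, for every integer $K$,
\begin{equation}\label{bounded}
\sup_{n\geq1}\ \big(\beta\Phi(z_n,z_n')\big)^n\,\ind_{\{X_n\leq K\}}<\infty .
\end{equation}
Fix a path on which \eqref{bounded} holds and $\liminf z_n'\geq e^{g\tau}$. If $X_n\to\infty$, there is nothing to prove, because $\rho_*\leq0$.

Otherwise $z:=\liminf z_n\leq1$, and there is a subsequence along which $X_n$ is bounded and $z_n\to z$. Indeed, if $z<1$, take any subsequence with $z_n\to z$. If $z=1$, take any subsequence along which $X_n$ is bounded. Along it, \eqref{bounded} gives $\limsup\beta\Phi(z_n,z_n')\leq1$. Hence $z>0$ and $\Phi(z,e^{g\tau})\leq e^{\delta\tau}$.

The function $\Phi(\cdot,e^{g\tau})$ decreases strictly on $(0,1]$, from $\infty$ to $\gamma+\theta e^{g\tau}$. Therefore \eqref{safe} fails and $z\geq e^{\rho_*\tau}$. This proves both claims.
\end{proof}

\subsection{Proofs in Section \ref{sec:power}}

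Assume $s>0$. Call $G:[0,\infty)\to[0,\infty)$ a \emph{reward} if it is strictly increasing and right-continuous, and $G(y)\leq C(1+y^\kappa)$ for some $C$ and some $\kappa\in(0,1)$. Define
$$J_G(c):=\sup\{\E[G(R)]:R\geq0,\ \E[QR]\leq c\},\qquad \tilde G(z):=\max_{y\geq0}\,(G(y)-zy),\quad z>0.$$
The maximum is attained because $G$ is upper semicontinuous and sublinear. Let $I_G(z)$ be the largest maximizer.

\begin{lem}\label{lem:one}
The function $I_G$ is nonincreasing, with $I_G(\infty)=0$. For each $c>0$ there is a unique $\lambda=\lambda(c)>0$ with $\E[QI_G(\lambda Q)]=c$, and $I_G(\lambda Q)$ is the a.s.\ unique maximizer for $J_G(c)$. Moreover, $J_G$ is concave, $J_G'(c)=\lambda(c)$, $\lambda(0+)=\infty$, and
\begin{equation}\label{dual}
J_G(c)=\E[\tilde G(\lambda Q)]+\lambda c\geq\lambda c .
\end{equation}
\end{lem}

\begin{proof}
If $y$ is a maximizer at $z$, then $-y$ is a subgradient of the convex function $\tilde G$ at $z$. So $I_G$ is nonincreasing, and the maximizer is unique for all but countably many $z$. By upper semicontinuity, $I_G(z-)$ is a maximizer at $z$, so $-I_G$ is the left derivative of $\tilde G$. From $zI_G(z)\leq G(I_G(z))$ we get $I_G(z)\leq C'(z^{-1}+z^{-1/(1-\kappa)})$. Strict monotonicity of $G$ gives $I_G(0+)=\infty$.

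The variable $Q$ has a positive density and finite moments of all real orders. Hence $\lambda\mapsto\E[QI_G(\lambda Q)]$ is a continuous, strictly decreasing bijection of $(0,\infty)$. For any $R\geq0$,
\begin{equation}\label{fenchel}
G(R)\leq\tilde G(\lambda Q)+\lambda QR,
\end{equation}
with equality a.s.\ if and only if $R=I_G(\lambda Q)$ a.s. Taking expectations identifies the maximizer and proves \eqref{dual}. It also gives $J_G(c')\leq J_G(c)+\lambda(c)(c'-c)$ for all $c'$. Thus $J_G$ is concave, with the continuous supergradient $\lambda$.
\end{proof}

We will also use the following compactness property.
\begin{itemize}
\item[(C)] Let $R_k=f_k(Q)$, where $f_k\geq0$ is nonincreasing and $\E[QR_k]=1$. Then a subsequence converges a.s.\ to some $R$ with $\E[QR]\leq1$, and $(R_k^\kappa)_k$ is uniformly integrable for every $\kappa\in(0,1)$.
\end{itemize}
Indeed, $f_k(z)\leq1/\E[Q\ind_{\{Q\leq z\}}]$, so Helly's selection theorem and Fatou's lemma apply. Uniform integrability follows from Lemma \ref{lem:BS}(c) with a larger exponent.

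Suppose now that $q<1$, and define
$$\Gamma(a):=\max_{0\leq p\leq1}\{\beta(1-p)+qap^\theta\},\qquad a\geq0.$$
This function is $q$-Lipschitz, and $\Gamma(0)=\beta$. So $\Gamma(a)-a$ is strictly decreasing and has a single zero $a_*>0$. At $a_*$, the maximizing $p$ is unique and positive. It is less than one, since $qa_*<a_*$. Hence $\beta=q\theta a_*p^{-\gamma}$. Substituting this in $\Gamma(a_*)=a_*$ gives $q(\theta p^{-\gamma}+\gamma p^\theta)=1$, that is, $p=p_*$.

\begin{lem}\label{lem:limit}
Let $q<1$. Let $U_k$ and $V_k$ be rewards with $U_k(y)\to0$ and $J_{U_k}(y)\to y$ for all $y>0$. Suppose that, for constants $C,\underline a,\overline a\geq0$ and all $y>0$,
$$V_k(y)\leq C(1+y^\theta),\qquad \underline a\,y^\theta\leq\liminf_kV_k(y)\leq\limsup_kV_k(y)\leq\overline a\,y^\theta .$$
Then
$$\Gamma(\underline a)\leq\liminf_k\beta J_{U_k+V_k}(1)\leq\limsup_k\beta J_{U_k+V_k}(1)\leq\Gamma(\overline a).$$
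If $\underline a=\overline a=a_*$, the maximizers $R_k$ for $J_{U_k+V_k}(1)$ converge in probability to $p_*\hat R_\theta$.
\end{lem}

\begin{proof}
For $p\in(0,1)$, add $p\hat R_\theta$ to the maximizer for $J_{U_k}(1-p)$. Monotonicity gives
$$J_{U_k+V_k}(1)\geq J_{U_k}(1-p)+\E[V_k(p\hat R_\theta)].$$
Fatou's lemma and $\beta\E[\hat R_\theta^\theta]=q$ yield the lower bound.

By (C), every subsequence has a further subsequence along which $R_k\to R$ a.s. Put $p:=\E[QR]$. For $N>0$,
$$\E[U_k(R_k)]\leq U_k(N)+J_{U_k}\big(1-\E[QR_k\ind_{\{R_k<N\}}]\big).$$
By Fatou's lemma and the monotonicity of $J_{U_k}$, the upper limit of the right side is at most $1-\E[QR\ind_{\{R<N\}}]$. Letting $N\to\infty$ gives $\limsup\E[U_k(R_k)]\leq1-p$.

Next, $\limsup V_k(R_k)\leq\overline aR^\theta$ by monotonicity, and the variables $V_k(R_k)$ are uniformly integrable. Along the subsequence we therefore have
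$$\limsup\beta J_{U_k+V_k}(1)\leq\beta(1-p)+\beta\overline a\,\E[R^\theta]\leq\beta(1-p)+q\overline ap^\theta\leq\Gamma(\overline a).$$
If $\underline a=\overline a=a_*$, all these inequalities are equalities. Then $p=p_*$, and $R=p_*\hat R_\theta$ by Lemma \ref{lem:BS}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $0<\alpha_k\uparrow1$, let $A_k$ be the constants in \eqref{WYY}, and put
$$a_k:=e^{-\zeta(\alpha_k)\tau}A_k,\qquad U_k(y):=e^{-\zeta(\alpha_k)\tau}y^{\alpha_k},\qquad V_k(y):=a_ky^{\alpha_k\theta}.$$
Then $a_k=\beta J_{U_k+V_k}(1)$, with maximizer $R^{[\alpha_k]}$. Lemma \ref{lem:BS}(c) gives $J_{U_k}(c)=c^{\alpha_k}$ and $a_k\leq\beta+qa_k$, so $(a_k)$ is bounded. Since $s>0$, we have $\zeta(\alpha_k)\to\infty$, and so $U_k\to0$ pointwise. By Lemma \ref{lem:limit}, every limit point $a$ of $(a_k)$ satisfies $a=\Gamma(a)$. Thus $a_k\to a_*$, and $R^{[\alpha_k]}\to p_*\hat R_\theta$ in probability.

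It remains to control the logarithms. For $R=R^{[\alpha]}$, \eqref{WYY} gives $y^*=\E[R^\alpha+\theta AR^{\alpha\theta}]\leq A/\beta$. Hence $\theta R^{\alpha\theta-1}\leq Q/\beta$ and, as $1-\alpha\theta\geq\gamma$,
$$R^{[\alpha]}\geq\min\{1,(\beta\theta/Q)^{1/\gamma}\}.$$
Together with Lemma \ref{lem:BS}(c), this bounds $\log R^{[\alpha]}$ in $L^2$. So $\E[\log R^{[\alpha]}]\to\E[\log(p_*\hat R_\theta)]$, which equals $\bar\rho\tau$ by \eqref{merton}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:lower} with $R_i'=1/Q_i$ gives $\rho(\alpha)\geq\rho_*$ in every model. Every pair $r\geq0$, $s>0$ is realized by a market with one stock.

Suppose that $\rho_*<0$. Then $\delta>\theta g$. Take $r=g-s/2$ with $s>0$ small, so that $\zeta(\theta)=\theta g+\theta^2s/(2\gamma)<\delta$. By Theorem \ref{thm:power}, the infimum is at most $\bar\rho$. As $s\downarrow0$, formula \eqref{rhobar} gives $\bar\rho\to\rho_*$.

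Suppose that $\rho_*=0$. Take $r=0$ and $s=2g$, and let $\alpha\to-\infty$. Here $\zeta(\alpha\theta)<0<\delta$. By the first equation in \eqref{WYY}, $\log R^{[\alpha]}$ is a Lipschitz function of $\log Q$ with constant $1/(1-\alpha\theta)$. So, for some constants $b_\alpha$,
$$|\log R^{[\alpha]}-b_\alpha|\leq\frac{|\log Q|}{1-\alpha\theta}.$$
Since $\E[QR^{[\alpha]}]=1=\E[Q]$, dominated convergence gives $b_\alpha\to0$. Hence $\rho(\alpha)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $\tau\mapsto\log(\gamma+\theta e^{g\tau})$ is strictly convex and vanishes at zero. Its quotient by $\tau$ therefore increases strictly from $\theta g$ to $g$, which proves (1). Part (2) follows from $\Lambda(\ell)\sim\gamma\theta\ell^2/2$ as $\ell\downarrow0$. Finally, $\Lambda''$ is the variance of a Bernoulli variable, so $\Lambda(\ell)\leq\ell^2/8$. Since $\delta-\theta g\geq\delta-g$, this gives (3).
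\end{proof}

\subsection{Proofs in Section \ref{sec:finite}}

Write $u:=J_U$. This function is positive, nondecreasing and concave on $(0,\infty)$.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Put $b:=\beta e^{\zeta(\alpha\theta)\tau}<1$ and $C_1:=\beta C_0e^{\zeta(\alpha)\tau}/(1-b)$. Consider the nondecreasing functions $v$ with $0\leq v(x)\leq C_1x^{\alpha\theta}$ for which $v(x)/x$ is nonincreasing. They are continuous on $[0,\infty)$. For such $v$, define
$$G_x(y):=U(x^\theta y)+v(xy),\qquad \mathcal Tv(x):=\beta J_{G_x}(1).$$
The function $\mathcal Tv$ is nondecreasing, and $\mathcal Tv(x)\leq C_1x^{\alpha\theta}$ by Lemma \ref{lem:BS}(c). For $t\geq1$ we have $G_{tx}(y)\leq G_x(ty)$. By concavity, $\mathcal Tv(tx)\leq\beta J_{G_x}(t)\leq t\,\mathcal Tv(x)$. So $\mathcal T$ preserves the class. The iterates $\mathcal T^n0$ increase to a function $v$ in the class, and $\mathcal Tv=v$ by monotone convergence.

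For this $v$, let $\lambda_x$ be the multiplier for $J_{G_x}(1)$, and put $f(x,z):=I_{G_x}(\lambda_xz)$. The function $\tilde G_x(z)$ is monotone in $x$ and continuous in $z$. Hence its left derivative in $z$ is jointly Borel, and so are $\lambda_x$ and $f$. For $x\leq1$,
$$v(x)\geq\beta u(x^\theta)\geq\beta u(1)x^\theta .$$
Thus, for every $x>0$, we have $G_x(0)=0$ and $G_x(y)/y\to\infty$ as $y\downarrow0$. It follows that $f>0$, and Lemma \ref{lem:BS}(b) applies.

By \eqref{dual}, \eqref{fenchel} and Lemma \ref{lem:BS}(a), the process
$$\sum_{i\leq n}\beta^iU(Y_i)+\beta^nv(X_n)$$
is a supermartingale for every $R\in\cR$. It is a martingale if and only if $R_i=f(X_{i-1},Q_i)$ a.s.\ for all $i$. Also, $\beta^n\E[v(X_n)]\leq C_1x^{\alpha\theta}b^n\to0$. This proves that $V=v$, and gives existence and uniqueness. Every $x$ is regular, since $V(tx)\leq tV(x)$ for $t\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
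Write $R^{(x)}:=f(x,Q)$. The function $V$ is strictly increasing, because $U$ is and the supremum is attained. Steps 1--3 find the limit of $R^{(x)}$ as $x\downarrow0$.

\medskip\noindent\emph{Step 1: the one-period value is asymptotically linear.}
We claim that
\begin{equation}\label{rv}
\frac{u(c)}{c}\to\infty\quad\text{and}\quad\frac{u(tc)}{u(c)}\to t\qquad\text{as }c\downarrow0,\text{ for every }t>0.
\end{equation}
Let $\varphi$ be the density of $\log Q$, which is normal with mean $-g\tau$ and variance $s\tau$. Since $\tilde U$ vanishes on $[C_0,\infty)$,
$$\tilde u(\lambda):=\E[\tilde U(\lambda Q)]=\int_{-\infty}^{\log C_0}\tilde U(e^w)\,\varphi(w-\log\lambda)\,dw .$$
As $\tilde U(z)$ grows at most polynomially in $1/z$, we may differentiate under the integral. This gives
$$-\lambda\tilde u'(\lambda)\geq\frac{\log(\lambda/C_0)-g\tau}{s\tau}\,\tilde u(\lambda).$$
For $\lambda=u'(c)$, Lemma \ref{lem:one} gives $-\tilde u'(\lambda)=\E[QI_U(\lambda Q)]=c$, and $\lambda\to\infty$ as $c\downarrow0$. Hence $\tilde u(\lambda)=o(\lambda c)$. By \eqref{dual}, $u(c)/c\to\infty$ and $cu'(c)/u(c)\to1$. Integrating the last relation proves \eqref{rv}.

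\medskip\noindent\emph{Step 2: the case $\delta>\zeta(\theta)$.}
For every strategy, \eqref{fenchel} and the concavity of $u$ give
$$\E[U(Y_i)\,|\,\G_{i-1}]\leq u(X_{i-1}^\theta)\leq u(x^\theta)\big(1+(X_{i-1}/x)^\theta\big).$$
By Lemma \ref{lem:BS}(c), the ratio $a(x):=V(x)/u(x^\theta)$ is thus at most $C_2:=\beta/(1-\beta)+\beta/(1-q)$. Let $\underline a$ and $\overline a$ be its lower and upper limits at zero. For any sequence $x_k\to0$, put
$$U_k(y):=\frac{U(x_k^\theta y)}{u(x_k^\theta)},\qquad V_k(y):=\frac{V(x_ky)}{u(x_k^\theta)}=a(x_ky)\,\frac{u(x_k^\theta y^\theta)}{u(x_k^\theta)}.$$
Then $U_k(y)\leq C_0x_k^\theta y/u(x_k^\theta)$, $J_{U_k}(c)=u(cx_k^\theta)/u(x_k^\theta)$ and $V_k(y)\leq C_2(1+y^\theta)$. By \eqref{rv}, Lemma \ref{lem:limit} applies. Moreover, $a(x_k)=\beta J_{U_k+V_k}(1)$, with maximizer $R^{(x_k)}$.

Choosing $x_k$ with $a(x_k)\to\overline a$ gives $\overline a\leq\Gamma(\overline a)$. In the same way, $\underline a\geq\Gamma(\underline a)$. Hence $\overline a\leq a_*\leq\underline a$, and the three numbers coincide. As $x\downarrow0$, we conclude that $V(tx)/V(x)\to t^\theta$ and that $R^{(x)}\to p_*\hat R_\theta$ in probability.

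\medskip\noindent\emph{Step 3: the case $\delta<\zeta(\theta)$.}
Write $\kappa=\kappa_0$. We first show that
\begin{equation}\label{doubling}
V(tx)\leq\beta^{-1}t^\kappa V(x),\qquad x>0,\ t\geq1.
\end{equation}
Hold the constant proportions $\varpi/(1-\kappa)$ until the time $S$ at which wealth reaches $tx$, and hold the bank account afterwards. Before $S$, the process $e^{-\delta t'}X(t')^\kappa$ is bounded and agrees with an exponential martingale that tends to zero. So $\E[e^{-\delta S}\ind_{\{S<\infty\}}]=t^{-\kappa}$. Now stop the nonnegative supermartingale $\beta^nV(X_n)$ at the first evaluation date at or after $S$. This gives $V(x)\geq\beta t^{-\kappa}V(tx)$, which is \eqref{doubling}.

In particular, $V(x)\geq\beta V(1)x^\kappa$ for $x\leq1$. Since $\kappa<\theta$, \eqref{rv} implies that $u(x^\theta)=o(V(x))$.

Let $x_k\to0$ and $v_k(y):=V(x_ky)/V(x_k)$. These functions are nondecreasing, $v_k(y)/y$ is nonincreasing, $v_k(1)=1$, and $v_k(y)\leq\beta^{-1}(1+y^\kappa)$. Along a subsequence, they converge locally uniformly on $(0,\infty)$ to a function $v$. Set $v(0):=v(0+)$. The equation $V=\mathcal TV$ at $x_ky$ gives
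\begin{equation}\label{squeeze}
\beta J_{v_k}(y)\leq v_k(y)\leq\beta\E[v_k(yR^{(x_ky)})]+o(1)\leq\beta J_{v_k}(y)+o(1).
\end{equation}
Thus $v$ is concave. We claim that
\begin{equation}\label{homog}
v(y)=\beta\sup\{\E[v(R)]:R\geq0,\ \E[QR]\leq y\},\qquad y>0.
\end{equation}
The inequality ``$\leq$'' follows from \eqref{squeeze} and (C). For ``$\geq$'', let $\E[QR]\leq y$ and $\varepsilon>0$. Since $\E[Q]\leq1$, \eqref{squeeze} and Fatou's lemma give $\beta\E[v(R+\varepsilon)]\leq v(y+\varepsilon)$. Then let $\varepsilon\downarrow0$.

The conjugate $\tilde v(\lambda):=\sup_{y\geq0}(v(y)-\lambda y)$ is finite, continuous, nonnegative and nonincreasing on $(0,\infty)$. By \eqref{homog} and pointwise maximization,
$$\tilde v(\lambda)=\sup_{R\geq0,\ \E[QR]<\infty}\E[\beta v(R)-\lambda QR]=\beta\,\E[\tilde v(\lambda Q/\beta)].$$
We use the following case of the theorem of \cite{D60}. Let $m$ be a finite measure on $\mathbb R$ with a positive density. Then every continuous $F\geq0$ with $F(w)=\int F(w+w')\,m(dw')$ for all $w$ is a nonnegative linear combination of the functions $e^{jw}$, where $j$ ranges over the real solutions of $\int e^{jw'}m(dw')=1$.

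For $F(w)=\tilde v(e^w)$, this last equation is $sj^2/2+(\delta-g)j-\delta=0$. One root is positive, and the other is $-\kappa/(1-\kappa)$. As $\tilde v$ is nonincreasing, it is a multiple of $\lambda^{-\kappa/(1-\kappa)}$. Concavity and $v(1)=1$ then give $v(y)=y^\kappa$.

By \eqref{squeeze} at $y=1$, any a.s.\ subsequential limit $R$ of $R^{(x_k)}$ satisfies $\beta\E[R^\kappa]\geq1$. Since $\beta e^{\zeta(\kappa)\tau}=1$, Lemma \ref{lem:BS}(c) forces $R=\hat R_\kappa$. As $x\downarrow0$, we conclude that $V(tx)/V(x)\to t^\kappa$ and that $R^{(x)}\to\hat R_\kappa$ in probability.

\medskip\noindent\emph{Step 4: the lower tail.}
In both cases, $R^{(x)}$ converges in probability to a lognormal variable $R^{(0)}$ with $\E[\log R^{(0)}]=\bar\rho\tau$. Also, $V(2x)/V(x)$ has a limit in $(1,2)$. Choose $x_0,c_0>0$ and $\eta\in(0,1)$ such that
$$1+c_0\leq V(2x)/V(x)\leq2^\eta,\qquad x\leq x_0 .$$
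Iterating gives $V(xy)\geq(y/2)^\eta V(x)$ for $x\leq x_0$ and $y\leq1$.

Let $x\leq x_0$. The return $R=R^{(x)}$ maximizes $G_x(y)-\lambda_xQy$, and $\lambda_x\leq V(x)/\beta$ by \eqref{dual}. Comparing $R$ with $2R$, we obtain on $\{R\leq1\}$ that
$$c_0(R/2)^\eta V(x)\leq V(2xR)-V(xR)\leq\lambda_xQR\leq\beta^{-1}V(x)QR .$$
Hence $R^{(x)}\geq\min\{1,(\beta c_0/(2Q))^{1/(1-\eta)}\}$. Together with Lemma \ref{lem:BS}(c), this bounds $\log R^{(x)}$ in $L^2$, uniformly for $x\leq x_0$. Consequently, $\psi(x):=\E[\log R^{(x)}]\to\bar\rho\tau$ as $x\downarrow0$.

\medskip\noindent\emph{Step 5: conclusion.}
The martingale differences $\ind_{\{X_{i-1}\leq x_0\}}(\log R_i-\psi(X_{i-1}))$ are bounded in $L^2$, so their averages tend to zero a.s. On $\{X_n\to0\}$, this gives $T_n^{-1}\log X_n\to\bar\rho$. In particular, the event is null if $\bar\rho>0$.

Let $\bar\rho<0$. Then $\E[(R^{(0)})^\varepsilon]<1$ for some $\varepsilon\in(0,1)$. By uniform integrability, there are $x_1>0$ and $q_1\in(0,1)$ such that $\E[(R^{(x)})^\varepsilon]\leq q_1$ for $x\leq x_1$. Let $\nu$ be the first $n$ with $X_n>x_1$. The process $q_1^{-(n\wedge\nu)}X_{n\wedge\nu}^\varepsilon$ is a nonnegative supermartingale. Therefore $X_n\to0$ a.s.\ on $\{\nu=\infty\}$, and $\Pb(\nu<\infty)\leq(x/x_1)^\varepsilon$. So extinction has positive probability for $x<x_1$, and this probability tends to one as $x\downarrow0$.

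Finally, for any $x>0$ we have $f(x,z)\to0$ as $z\to\infty$, and hence $\Pb(X_1<x_1)>0$. The Markov property completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Algoet and Cover(1988)]{AC88} Algoet, P. H. and Cover, T. M. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. \emph{Annals of Probability}, 16, 876--898.

\bibitem[Bao et~al.(2026)]{BSY26} Bao, S., Shi, X. and Yang, C. (2026). Periodic performance evaluation, rebalancing costs, and fund risk taking. arXiv:2612.39081.

\bibitem[Blume and Easley(2006)]{BE06} Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. \emph{Econometrica}, 74, 929--966.

\bibitem[Carpenter(2000)]{C00} Carpenter, J. N. (2000). Does option compensation increase managerial risk appetite? \emph{Journal of Finance}, 55, 2311--2331.

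\bibitem[Deny(1960)]{D60} Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel}, 4, expos\'e 5.

\bibitem[Guasoni and Ob{\l}\'oj(2016)]{GO16} Guasoni, P. and Ob{\l}\'oj, J. (2016). The incentives of hedge fund fees and high-water marks. \emph{Mathematical Finance}, 26, 269--295.

\bibitem[Hamaguchi and Tse(2024)]{HT24} Hamaguchi, Y. and Tse, A. S. L. (2024). Periodic portfolio selection with quasi-hyperbolic discounting. arXiv:2410.18240.

\bibitem[Lions(1984)]{L84} Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Annales de l'Institut Henri Poincar\'e, Analyse non lin\'eaire}, 1, 109--145.

\bibitem[Panageas and Westerfield(2009)]{PW09} Panageas, S. and Westerfield, M. M. (2009). High-water marks: High risk appetites? Convex compensation, long horizons, and portfolio choice. \emph{Journal of Finance}, 64, 1--36.

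\bibitem[Reichlin(2013)]{R13} Reichlin, C. (2013). Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Mathematics and Financial Economics}, 7, 531--556.

\bibitem[Sandroni(2000)]{S00} Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? \emph{Econometrica}, 68, 1303--1341.

\bibitem[Tse and Zheng(2023)]{TZ23} Tse, A. S. L. and Zheng, H. (2023). Portfolio selection, periodic evaluations and risk taking. \emph{Operations Research}, doi:10.1287/opre.2021.0780.

\bibitem[Wang et~al.(2023)]{WYY23} Wang, W., Yan, K. and Yu, X. (2023). Optimal portfolio with ratio type periodic evaluation under short-selling prohibition. arXiv:2311.12517.

\bibitem[Wang et~al.(2024a)]{WYY24a} Wang, W., Yan, K. and Yu, X. (2024a). Optimal portfolio under ratio-type periodic evaluation in incomplete markets with stochastic factors. arXiv:2401.14672.

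\bibitem[Wang et~al.(2024b)]{WYY24b} Wang, W., Yan, K. and Yu, X. (2024b). Optimal portfolio under ratio-type periodic evaluation in stochastic factor models under convex trading constraints. arXiv:2411.13579.

\bibitem[Xu and Shreve(1992)]{XS92} Xu, G.-L. and Shreve, S. E. (1992). A duality method for optimal consumption and investment under short-selling prohibition, I and II. \emph{Annals of Applied Probability}, 2, 87--112 and 314--328.

\end{thebibliography}

\end{document}
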